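\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathrm D}

\title{Sharp Rates for Time Series Generation with\\ Frozen Neural Controlled Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berndt et al.\ recently proved that maximally expressive Structured Linear Controlled Differential Equations (SLiCEs) are universal causal time series generators. Their theorem gives no rate, lets the hidden dimension grow with the accuracy, and reaches path-space flows only through auxiliary channels. We remove all three restrictions. Take an analytic controlled differential equation as the backbone of a flow, freeze it, and vary only a pointwise readout. We prove that the flow, without auxiliary channels, is universal if and only if one integer attached to the backbone, its \emph{memory rank} $\rho$, is positive. A single exponential moving average suffices. The same integer determines the rate. For $\alpha$-H\"older inputs in $\R^d$ and $\beta$-H\"older causal targets, the best worst-case error of a sampler with $L\ge24d$ Euler steps is $(d/(\rho L))^{\alpha\beta}$ up to absolute constants. This holds both pathwise and in $W_\infty$, for every backbone with $\rho\ge1$. For non-compact priors, we identify the maps reachable in $L^p$ and the priors from which every path law with a deterministic initial value is reachable in $W_p$.
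\end{abstract}

\section{Introduction}

Flow-based forecasting models produce a time series by drawing a noise path and transporting it along a learned vector field \cite{kollovieh,berndt}. The vector field is computed by a sequence model, called the backbone, which is evaluated once per solver step. Two design questions follow. Which backbones can generate every target, and how many evaluations does a given accuracy require?

Berndt et al.~\cite{berndt} give a sufficient condition for the first question. Building on \cite{cirone,walker}, they show that a maximally expressive class of SLiCEs with neural readouts approximates each continuous causal map uniformly on compact sets, and hence approximates its pushforward laws in $W_\infty$. The backbone depends on the target and the tolerance. They transfer the result to flows by keeping the input in one set of channels and accumulating the output in another. They leave open which maps the flow can reach without this augmentation, noting that invertibility may be an obstruction.

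We answer both design questions for flows without augmentation and with a backbone that is fixed in advance.

\paragraph{Main contributions}
We introduce the memory rank $\rho$ of a backbone, which counts the directions in which the past can move the hidden state when the endpoints of the input are held fixed. \textbf{(1)} Every backbone with $\rho\ge1$ gives a universal flow, with an explicit error bound for every compact set and continuous causal target (Theorem~\ref{thm:main}). The condition is also necessary (Corollary~\ref{cor:iff}). \textbf{(2)} On H\"older classes the bound is optimal up to absolute constants, for each backbone separately and even in $W_\infty$ (Theorem~\ref{thm:rate}). We also find the optimal order of the hidden dimension in the original, direct form of the theorem of \cite{berndt} (Proposition~\ref{prop:direct}). \textbf{(3)} For finite $p$ we dispense with compactness and continuity, and characterise what the flow reaches (Theorem~\ref{thm:prior}).

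\subsection{Related work}

\paragraph{Universality of state space models.}
Linear filters followed by a pointwise non-linearity have been known to be universal since Boyd and Chua \cite{boyd}. See \cite{orvieto,wang} for discrete state space models (SSMs) and \cite{cirone,walker} for Linear Neural Controlled Differential Equations (NCDEs). Signature models are also universal in $L^p$ for Gaussian inputs \cite{ceylan}. In these results the model that carries the memory is chosen after the tolerance. Deep recurrent networks of bounded width are universal for sequences of fixed length \cite{song}, using trained recurrences and extra channels.

\paragraph{Universality of flows.}
In finite dimensions, invertibility does obstruct uniform approximation, and augmentation is the usual remedy \cite{dupont}. \'Alvarez-L\'opez et al.\ \cite{alvarez} give criteria for distributional universality on $\R^d$. Chen, He and Tai \cite{chen} prove universality of flows between Hilbert spaces, with a lift to a latent product space and trained linear operators. The principle that a simple non-local operation combined with pointwise maps can suffice appears in \cite{lanthaler} for neural operators with a lifting layer and in \cite{cheng} for finitely many tokens. We are not aware of an earlier characterisation of universal causal backbones for path-space flows, or of a sharp rate in the number of solver steps.

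\paragraph{Lower bounds and techniques.}
Furuya, de Hoop and Peyr\'e \cite{furuya} prove lower bounds on H\"older histories for models with a finite binary description. Our lower bound allows arbitrary real parameters and concerns laws. It uses the Borsuk--Ulam theorem in the manner of DeVore, Howard and Micchelli \cite{devore}. Our upper bound borrows additive coupling layers \cite{dinh}, registers \cite{kidger}, linearisation along a well-chosen trajectory as in Coron's return method \cite{coron}, and the use of Kolmogorov's superposition theorem \cite{kolmogorov} to limit the number of units \cite{maiorov}.

\section{Universality with a frozen backbone}

We first define the models and the memory rank. We then state the approximation results, and close with the example that shows they are optimal.

\subsection{Backbones and their flows}

Let $E$ be the Banach space of absolutely continuous paths $x:[0,1]\to\R^d$, with norm
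\[
\|x\|=|x_0|+\int_0^1|\dot x_t|\,dt\ \ge\ \|x\|_\infty .
\]
We use the same norm for paths of other dimensions. Inputs lie in $\cX=\{x\in E:x_0=0\}$ and outputs in $\cY=C([0,1],\R^d)$, which carries the norm $\|\cdot\|_\infty$. These are the spaces of \cite{berndt}, with the time channel left implicit. If input and output have different numbers of channels, let $d$ be the larger and fill the other with zeros. A map $T$ on a set of paths is \emph{causal} if $T(x)_t=T(y)_t$ whenever $x=y$ on $[0,t]$.

\begin{definition}[Backbone]
A backbone is the map $H:x\mapsto h$ on $E$ given by
\begin{equation}\label{eq:backbone}
h_0=\xi(x_0),\qquad dh_t=V_0(t,x_t,h_t)\,dt+\sum_{i=1}^dV_i(t,x_t,h_t)\,dx^i_t,\qquad h_t\in\R^{d_h}.
\end{equation}
Here $\xi$ is smooth, each $V_i$ is real-analytic on $\R^{1+d+d_h}$, and for every $R$ we have $|V_i(t,x,h)|\le C_R(1+|h|)$ when $t\in[0,1]$ and $|x|\le R$.
\end{definition}

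Linear NCDEs are the case $V_i=A^ih$, and SLiCEs restrict the matrices $A^i$ to a structured family. The definition also covers NCDEs with $\tanh$ vector fields and the continuous-time forms of S4 and Mamba.

\begin{definition}[Memory rank]
With $\D H$ denoting the Fr\'echet derivative, the memory rank of $H$ is
\[
\rho=\max_{x\in E,\ t\in[0,1]}\dim\bigl\{(\D H(x)z)_t:\ z\in E,\ z_0=z_t=0\bigr\}\ \le\ d_h .
\]
\end{definition}

\begin{proposition}\label{prop:rank}
\textup{(a)} $\rho=0$ if and only if $H(x)_t$ is determined by $(t,x_0,x_t)$.

\textup{(b)} A Linear NCDE has $\rho=0$ if and only if $A^0,\dots,A^d$ commute on their smallest common invariant subspace containing the range of $\xi$.

\textup{(c)} The non-selective SSM $\dot h=Ah+Bx$ has $\rho=\operatorname{rank}[B,AB,\dots,A^{d_h-1}B]$.
\end{proposition}

Appendix~\ref{app:backbones} contains the proof. The moving average $\dot h=-h+x^1$ has $\rho=1$. Every maximally expressive SLiCE class contains a model with $\rho\ge1$, since it must separate paths with equal endpoints.

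A readout $r$ with values in $\R^d$ turns the backbone into a flow on path space,
\begin{equation}\label{eq:flow}
\frac{d}{ds}x^{(s)}=F_r(s,x^{(s)}),\qquad F_r(s,x)_t=r\bigl(s,t,x_t,H(x)_t\bigr).
\end{equation}
We write $\varphi_r$ for the map $x^{(0)}\mapsto x^{(1)}$ and $\varphi_r^L$ for its explicit Euler approximation with $L$ equal steps. A \emph{network readout} is a feed-forward $\tanh$ network with two hidden layers applied to $(s,t,x,h/\sqrt{1+|h|^2})$. The normalisation of $h$ serves only to prevent blow-up, and $\varphi_r$ is then a causal homeomorphism of $E$ (Lemma~\ref{lem:regular}).

In \cite{berndt} the readout sees only the hidden state. A Linear NCDE takes that form once we append the $d+3$ coordinates $(1,s,t,x_t)$ to its state, where $s$ is their constant flow-time channel.

\subsection{Universal generation at the optimal rate}

For laws on $\cY$, let $W_p$ be the infimum over couplings $(Y,Y')$ of the $L^p$ norm of $\|Y-Y'\|_\infty$, where $1\le p\le\infty$. Following \cite{berndt}, a class $\mathcal F$ of causal maps is a \emph{universal causal time series generator} if $\inf_{G\in\mathcal F}W_\infty(G_\#\mu,T_\#\mu)=0$ for every compactly supported law $\mu$ on $\cX$ and every continuous causal $T:\cX\to\cY$.

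For a compact set $\cK\subset\cX$ and a continuous causal map $T:\cK\to\cY$, define
\begin{align*}
w_\cK(\delta)&=\sup\{|x_t-x_u|:\ x\in\cK,\ |t-u|\le\delta\},\\
\omega_T(\delta)&=\sup\Bigl\{|T(x)_t-T(y)_t|:\ x,y\in\cK,\ t\in[0,1],\ \max_{u\le t}|x_u-y_u|\le\delta\Bigr\}.
\end{align*}
Both tend to zero with $\delta$. For $w_\cK$ this is equicontinuity. If it failed for $\omega_T$, a convergent subsequence would give $x=y$ on some $[0,t]$ with $T(x)_t\ne T(y)_t$.

\begin{theorem}[Quantitative universality without augmentation]\label{thm:main}
Fix a backbone with $\rho\ge1$. Let $\cK\subset\cX$ be compact, let $T:\cK\to\cY$ be continuous and causal, and let the integers $N\ge1$ and $L$ satisfy
\begin{equation}\label{eq:steps}
L\ \ge\ 3\Bigl\lceil\frac{2dN+1}{\rho}\Bigr\rceil+6d+3 .
\end{equation}
For each $\eps>0$ there is a network readout $r$ such that
\begin{equation}\label{eq:main}
\sup_{x\in\cK}\|G(x)-T(x)\|_\infty\le\omega_T\bigl(2w_\cK(1/N)\bigr)+\eps
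\qquad\text{for all }G\in\{\varphi_r,\varphi_r^L,\varphi_r^{2L},\varphi_r^{3L},\dots\}.
\end{equation}
The same bound holds for $W_\infty(G_\#\mu,T_\#\mu)$, for every law $\mu$ on $\cK$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, lets short intervals of physical time do the work of auxiliary channels. The flow stores $N$ samples of the input in such intervals and builds the output in the gaps between them. At the end it overwrites each storage interval with the output value just before it. To read the stored values, it contracts all paths towards one reference path, near which the backbone acts as a linear filter with $\rho$ outputs.

\begin{corollary}[Characterisation of universal backbones]\label{cor:iff}
For a fixed backbone, the flows $\varphi_r$ with network readouts form a universal causal time series generator if and only if $\rho\ge1$.
\end{corollary}

Thus a class of backbones of unbounded dimension can be replaced by any one member with non-commuting transitions, in the sense of Proposition~\ref{prop:rank}(b). Any non-selective SSM with $B\ne0$ also qualifies.

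For $\alpha,\beta\in(0,1]$, let $\mathcal T_{\alpha,\beta}$ be the set of triples $(\cK,\mu,T)$ as in Theorem~\ref{thm:main} with $w_\cK(\delta)\le\delta^\alpha$ and $\omega_T(\delta)\le\delta^\beta$ for all $\delta$. The worst-case errors of the $L$-step sampler, optimised over network readouts, are
\[
\mathcal E^{\rm law}_L=\sup_{\mathcal T_{\alpha,\beta}}\inf_rW_\infty\bigl((\varphi_r^L)_\#\mu,T_\#\mu\bigr),
\qquad
\mathcal E^{\rm path}_L=\sup_{\mathcal T_{\alpha,\beta}}\inf_r\sup_{x\in\cK}\|\varphi_r^L(x)-T(x)\|_\infty .
\]

\begin{theorem}[The memory rank determines the rate]\label{thm:rate}
For every backbone with $\rho\ge1$, all $\alpha,\beta\in(0,1]$ and all $L\ge24d$,
\[
\frac1{144}\Bigl(\frac d{\rho L}\Bigr)^{\alpha\beta}\ \le\ \mathcal E^{\rm law}_L\ \le\ \mathcal E^{\rm path}_L\ \le\ 72\Bigl(\frac d{\rho L}\Bigr)^{\alpha\beta}.
\]
\end{theorem}

We prove this in Appendix~\ref{app:lower}. Memory and solver steps are therefore interchangeable. Whether the transitions are dense or diagonal, selective or not, affects the worst-case rate only through $\rho$.

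A direct generator evaluates its backbone once, so the backbone must be chosen suitably. The next result, proved in Appendix~\ref{app:direct}, makes the theorem of \cite{berndt} quantitative in that form. It uses a bank of exponential filters in the spirit of \cite{boyd}.

\begin{proposition}[Direct generators]\label{prop:direct}
For each $N\ge1$ there is a block-diagonal SLiCE $H$ with $2\times2$ blocks and $d_h=2d(N+1)+2$ such that the following holds. For all $\cK,T,\eps$ as in Theorem~\ref{thm:main}, some feed-forward network $r$ satisfies
\[
\sup_{x\in\cK}\sup_{t\in[0,1]}|r(H(x)_t)-T(x)_t|\le\omega_T\bigl(418\,w_\cK(1/N)\bigr)+\eps .
\]
\end{proposition}

\subsection{Example: a memory bottleneck}\label{sec:example}

The lower bound in Theorem~\ref{thm:rate} holds for a larger class of models. A \emph{stack} is a map $G:\cX\to\cY$ of the form
\[
h^k=H^k\bigl(t\mapsto f_k(t,x_t,h^1_t,\dots,h^{k-1}_t)\bigr)\quad(1\le k\le L),\qquad
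G(x)_t=f(t,x_t,h_t^1,\dots,h_t^L).
\]
Here the $H^k$ are backbones with any numbers of input channels, the $f_k$ are smooth, and $f$ is continuous. The \emph{total rank} is the sum of the memory ranks of the $H^k$. Stacks include direct generators and explicit fixed-step Runge--Kutta samplers, with or without auxiliary channels. The sampler $\varphi_r^L$ is a stack of total rank $\rho L$.

Fix $n\ge1$ and put $\ell=\frac12(6n)^{-\alpha}$. Divide $[0,2/3]$ into $2n$ equal intervals. For $\zeta\in(\R^d)^n$, let $x^{\zeta,\pm}$ consist of symmetric tents on these intervals with peak values
\[
\ell\zeta_1,\dots,\ell\zeta_n,\ \pm\ell\zeta_1,\dots,\pm\ell\zeta_n,
\]
and let it vanish on $[2/3,1]$. Let $\mu_n$ be the law of $x^{\zeta,\pm}$ when $\zeta$ is uniform on the smooth hypersurface $\Sigma=\{\sum_j|\zeta_j|^{2n}=1\}$ and the sign is fair and independent. Let $\cK_n$ be its support. The target reports whether the second third of the input repeats or negates the first:
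\[
T_*(x)_t=(3t-2)_+\Bigl(\tfrac12\max_{u\le1/3}|x_u+x_{u+1/3}|\Bigr)^\beta\mathbf e_1,
\]
where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis.

\begin{proposition}\label{prop:lower}
We have $(\cK_n,\mu_n,T_*)\in\mathcal T_{\alpha,\beta}$. If a stack $G$ has total rank $\bar\rho$ and $dn\ge2\bar\rho+2$, then
\[
W_\infty\bigl(G_\#\mu_n,(T_*)_\#\mu_n\bigr)\ge\tfrac1{48}\,n^{-\alpha\beta}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. A pathwise error alone would not suffice, because different maps can have the same pushforward. We show that the generated terminal value has connected support, whereas the target has two separated modes.

Consequently, no class of stacks with bounded total hidden dimension is universal, although a flow with one hidden coordinate is. Moreover, by Propositions~\ref{prop:direct} and~\ref{prop:lower}, the least hidden dimension with which direct SLiCE generators attain error $\eps$ on $\mathcal T_{\alpha,\beta}$ has order $d\,\eps^{-1/(\alpha\beta)}$ as $\eps\to0$.

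\section{Generation from non-compact priors}

The priors used in practice are interpolated Gaussian processes, which are not compactly supported. For these, \cite{berndt} obtains approximation of continuous targets with high probability. We control the tails as well and allow measurable targets. Let $\mathcal P_p^0$ be the set of laws on $\cY$ with a finite $p$-th moment and a deterministic initial value. The last condition is forced by causality, since all inputs start at the same point.

\begin{theorem}[Reachable maps and laws]\label{thm:prior}
Fix a backbone with $\rho\ge1$, an exponent $1\le p<\infty$, and a law $\mu$ on $\cX$ with $\int\|x\|_\infty^p\,d\mu<\infty$. Let $r$ range over network readouts.

\textup{(a)} The closure of $\{\varphi_r\}$ in $L^p(\mu;\cY)$ consists exactly of the maps that are causal on a set of full measure.

\textup{(b)} The laws $(\varphi_r)_\#\mu$ are $W_p$-dense in $\mathcal P_p^0$ if and only if, for every $\tau\in(0,1]$, the law of $x|_{[0,\tau]}$ under $\mu$ has no atoms.
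\end{theorem}

See Appendix~\ref{app:prior} for the proof. Part (b) applies to any piecewise linear Gaussian prior on $\cX$ whose first increment is not deterministic. The idea of drawing all the randomness from an atomless initial segment appears in \cite{beiglbock}.

\section{Conclusion}

A path-space flow needs neither a maximally expressive backbone nor auxiliary channels to be universal. It needs a hidden state that depends on more than the endpoints of the input. Under this condition, invertibility places no restriction on uniform approximation over compact sets, and the worst-case error on H\"older classes is governed by the product of the memory rank and the number of solver steps.

\subsection{Limitations and future work}

As in \cite{berndt}, the readout is unrestricted in size. Our rates count backbone evaluations and memory. They do not bound the number or magnitude of the readout weights, and the construction is ill-conditioned. There is thus no conflict with the separations for linear readouts in \cite{cirone,berndt}.

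The construction also needs fine resolution in physical time. On a fixed grid with $d=1$, an exact causal flow is increasing in the latest observation, so it cannot approximate $x\mapsto-x$ arbitrarily well. Finally, we describe what the dynamics can represent. Whether the flow-matching objective selects such readouts remains open.

\begin{thebibliography}{99}\small
\bibitem{alvarez} A. \'Alvarez-L\'opez, J. Cheng, L. Zhang and Q. Li. Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207, 2026.
\bibitem{beiglbock} M. Beiglb\"ock and D. Lacker. Denseness of adapted processes among causal couplings. arXiv:1805.03185, 2018.
\bibitem{berndt} T. Berndt, E. Farjallah, L. Seute, R. Saqur, B. Walker and J. St\"uhmer. Universal time series generation with neural controlled differential equations. arXiv:2605.28507, 2026.
\bibitem{boyd} S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.} 32, 1985.
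\bibitem{ceylan} M. Ceylan and D. J. Pr\"omel. Global universality via discrete-time signatures. arXiv:2603.09773, 2026.
\bibitem{chen} S. Chen, J. He and X.-C. Tai. Neural flow operators can approximate any operator: abstract frameworks and universal approximations. arXiv:2605.22557, 2026.
\bibitem{cheng} J. Cheng, T. Lin, Z. Shen and Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. arXiv:2506.23551, 2025.
\bibitem{cirone} N. Muca Cirone, A. Orvieto, B. Walker, C. Salvi and T. Lyons. Theoretical foundations of deep selective state-space models. \emph{NeurIPS}, 2024.
\bibitem{coron} J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. \emph{Math. Control Signals Systems} 5, 1992.
\bibitem{devore} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
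\bibitem{dinh} L. Dinh, D. Krueger and Y. Bengio. NICE: non-linear independent components estimation. arXiv:1410.8516, 2014.
\bibitem{dupont} E. Dupont, A. Doucet and Y. W. Teh. Augmented neural ODEs. \emph{NeurIPS}, 2019.
\bibitem{furuya} T. Furuya, M. V. de Hoop and G. Peyr\'e. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.
\bibitem{kidger} P. Kidger and T. Lyons. Universal approximation with deep narrow networks. \emph{COLT}, 2020.
\bibitem{kollovieh} M. Kollovieh, M. Lienen, D. L\"udke, L. Schwinn and S. G\"unnemann. Flow matching with Gaussian process priors for probabilistic time series forecasting. \emph{ICLR}, 2025.
\bibitem{kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114, 1957.
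\bibitem{lanthaler} S. Lanthaler, Z. Li and A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.
\bibitem{maiorov} V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25, 1999.
\bibitem{orvieto} A. Orvieto, S. De, C. Gulcehre, R. Pascanu and S. L. Smith. Universality of linear recurrences followed by non-linear projections. \emph{ICML}, 2024.
\bibitem{pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 1999.
\bibitem{song} C. Song, G. Hwang, J. Lee and M. Kang. Minimal width for universal property of deep RNN. \emph{JMLR} 24, 2023.
\bibitem{walker} B. Walker, L. Yang, N. Muca Cirone, C. Salvi and T. Lyons. Structured linear CDEs: maximally expressive and parallel-in-time sequence models. \emph{NeurIPS}, 2025.
\bibitem{wang} S. Wang and B. Xue. State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory. \emph{NeurIPS}, 2023.
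\end{thebibliography}

\appendix

\section{Backbones and memory rank}\label{app:backbones}

Smooth means $C^\infty$, and a smooth function on a closed set is the restriction of a smooth function. For smooth $f$, write $f(\cdot,y)$ for the path $t\mapsto f(t,y_t)$. Its derivative is
\begin{equation}\label{eq:chain}
\partial_tf(t,y_t)+\partial_yf(t,y_t)\,\dot y_t .
\end{equation}
Hence $y\mapsto f(\cdot,y)$ is bounded and Lipschitz on bounded sets for the norm $\|\cdot\|$. It is also smooth, because composition with a smooth function is smooth on $C([0,1])$ and multiplication $C\times L^1\to L^1$ is bounded and bilinear.

\begin{lemma}[Regularity]\label{lem:regular}
A backbone $H$ is causal and smooth, and it is bounded and Lipschitz on bounded subsets of $E$. For a network readout, \eqref{eq:flow} has unique global solutions, which are bounded for bounded sets of initial values, and $\varphi_r$ is a causal homeomorphism of $E$.
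\end{lemma}

\begin{proof}
If $\|x\|_\infty\le R$, then
\begin{equation}\label{eq:growth}
|\dot h|\le C_R(1+|h|)(1+|\dot x|).
\end{equation}
Gronwall's inequality gives global existence and bounds $\|h\|_\infty$, and hence $\|h\|$, in terms of $\|x\|$. For $x,x'$ in a bounded set,
\[
|\dot h-\dot h'|\le C(1+|\dot x|)(|h-h'|+|x-x'|)+C|\dot x-\dot x'|.
\]
A second use of Gronwall's inequality gives uniqueness, causality and the Lipschitz bound. The map
\[
(x,h)\mapsto\Bigl(h_0-\xi(x_0),\ \dot h-V_0(\cdot,x,h)-\sum_{i\ge1}V_i(\cdot,x,h)\dot x^i\Bigr)\in\R^{d_h}\times L^1
\]
is smooth. Its derivative in $h$ is invertible, since a linear ODE with integrable coefficients is uniquely solvable. By the implicit function theorem, $H$ is smooth.

It follows that $F_r$ is bounded and Lipschitz on bounded sets. For a network readout, the quantities $|r|$, $|\partial_tr|$, $|\partial_xr|$ and $(1+|h|)|\partial_hr|$ are bounded. Thus $\|x^{(s)}\|_\infty\le\|x^{(0)}\|_\infty+\sup|r|$ along a solution, and then \eqref{eq:chain} and \eqref{eq:growth} give $\|F_r(s,x^{(s)})\|\le C(1+\|x^{(s)}\|)$. Solutions are therefore global both forwards and backwards, and depend continuously on their initial values. Causality follows from uniqueness for the same equation on paths restricted to $[0,t]$.
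\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
(a) If $\rho=0$, $x_0=y_0$ and $x_t=y_t$, then $\lambda\mapsto H(x+\lambda(y-x))_t$ has zero derivative. The converse follows by differentiation.

(b) Fix $x_0$ and let $f(t,\zeta)=\exp(tA^0+\sum_{i\ge1}\zeta^iA^i)\xi(x_0)$. If the matrices commute on the stated subspace, then $f(t,x_t-x_0)$ solves \eqref{eq:backbone}, so $\rho=0$. Conversely, let $\rho=0$. Comparison with a straight path gives $H(x)_t=f(t,x_t-x_0)$. Differentiating along paths with arbitrary position and velocity at time $t$ gives $\partial_if=A^if$ on $(0,1)\times\R^d$ for $0\le i\le d$, where $\partial_0=\partial_t$. Hence
\[
A^{i_k}\cdots A^{i_1}\xi(x_0)=\partial_{i_1}\cdots\partial_{i_k}f(0,0)
\]
is symmetric in its indices. As $x_0$, $k\ge0$ and the indices vary, these vectors span the subspace, so the matrices commute on it.

(c) For $z_0=0$ we have $(\D H(x)z)_t=\int_0^te^{(t-u)A}Bz_u\,du$. For $t>0$, a covector annihilates all these vectors with $z_t=0$ exactly when it annihilates $e^{uA}B$ for $u\in[0,t]$. This holds exactly when it annihilates every $A^kB$. Now apply the Cayley--Hamilton theorem.
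\end{proof}

The next lemma is the only place where analyticity is used.

\begin{lemma}[A linear filter inside the backbone]\label{lem:probe}
Let $\rho\ge1$. There are a polynomial path $\gamma$, an analytic function $\kappa:[0,1]\to\R^{\rho\times d}$ and a smooth function $\Theta(t,x,h)\in\R^\rho$ such that
\begin{equation}\label{eq:probe}
\Bigl\|\Theta\bigl(\cdot,\gamma+z,H(\gamma+z)\bigr)-\int_0^\cdot\kappa(u)z_u\,du\Bigr\|=o(\|z\|)\qquad\text{as }z\to0\text{ in }\cX .
\end{equation}
For every non-empty open interval $I\subset[0,1]$, the vectors $\kappa(u)p$ with $u\in I$ and $p\in\R^d$ span $\R^\rho$. Moreover, $\kappa$ has finitely many zeros.
\end{lemma}

\begin{proof}
The derivative $\D H$ is continuous, linear independence is an open condition, and polynomials are dense in $E$. So the maximum defining $\rho$ is attained at a polynomial $\gamma$ and some time $\tau$. The path $\bar h=H(\gamma)$ solves an analytic ODE and is therefore analytic. For $z\in\cX$, the variation $\Delta=\D H(\gamma)z$ solves
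\[
\dot\Delta=\mathsf A\Delta+\mathsf Bz+\mathsf C\dot z,\qquad\Delta_0=0,
\]
with analytic matrix functions $\mathsf A,\mathsf B,\mathsf C$ of $t$. Let $\dot U=-U\mathsf A$ with $U_0$ the identity, and put $\hat\kappa=U\mathsf B-\frac d{dt}(U\mathsf C)$. Differentiation shows that
\[
U_t(\Delta_t-\mathsf C_tz_t)=\int_0^t\hat\kappa(u)z_u\,du .
\]
Take $t=\tau$ and let $z$ vary subject to $z_\tau=0$. Since $U_\tau$ is invertible, the left side fills a space of dimension $\rho$. Hence $\hat\kappa$ has $\rho$ rows that are linearly independent as functions. Let $\Pi$ select these rows, and set
\[
\kappa=\Pi\hat\kappa,\qquad\Theta(t,x,h)=\Pi U_t\bigl(h-\bar h_t-\mathsf C_t(x-\gamma_t)\bigr).
\]
Then \eqref{eq:probe} follows from the differentiability of $H$ at $\gamma$. Every non-trivial combination of the rows of $\kappa$ is a non-zero analytic function, so it has finitely many zeros. This gives the last two claims.
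\end{proof}

\section{Proof that frozen backbones are universal}\label{app:main}

Except in the proof of Corollary~\ref{cor:iff}, we assume $\rho\ge1$ and take $\gamma,\kappa,\Theta$ from Lemma~\ref{lem:probe}.

\subsection{Realisable maps}

We let the flow time run over $[0,L]$. Replacing $r(s,\cdot)$ by $Lr(Ls,\cdot)$ returns to $[0,1]$. An \emph{$L$-step readout} is a function $r$ that agrees with a smooth function $r_k$ for $s\in[k,k+1)$, where $0\le k<L$. A \emph{field} is a map $F(s,x)\in E$ that is piecewise continuous in $s$, and bounded and Lipschitz in $x$ on bounded sets, uniformly in $s$. Each $F_r$ is a field.

Put $[\sigma]_M=\lfloor M\sigma\rfloor/M$ for integers $M\ge1$, and $[\sigma]_\infty=\sigma$. The \emph{$M$-trajectory} of $F$ from $x$ is the solution of
\[
x^{(s)}=x+\int_0^sF\bigl([\sigma]_M,x^{([\sigma]_M)}\bigr)\,d\sigma .
\]
It is the exact flow if $M=\infty$, and the Euler scheme with $ML$ steps otherwise.

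\begin{lemma}[Stability]\label{lem:stable}
Suppose that the $M$-trajectory of $F$ from $x$ stays in the ball of radius $R$. Let $\Lambda$ be a Lipschitz constant of $F$ on the ball of radius $R+1$. For another field $\tilde F$ and initial value $\tilde x$, put
\[
\Delta=\|x-\tilde x\|+\int_0^L\sup_{\|y\|\le R+1}\|(F-\tilde F)([\sigma]_M,y)\|\,d\sigma .
\]
If $\Delta e^{\Lambda L}<1$, then the $M$-trajectory of $\tilde F$ from $\tilde x$ exists on $[0,L]$ and stays within $\Delta e^{\Lambda L}$ of the first. The same holds with $\cX$ in place of $E$.
\end{lemma}

\begin{proof}
While the second trajectory remains in the larger ball, the running maximum $e(s)$ of the distance satisfies $e(s)\le\Delta+\Lambda\int_0^se$. Hence $e(s)\le\Delta e^{\Lambda L}<1$. The trajectory thus stays away from the boundary of that ball and extends to $[0,L]$.
\end{proof}

Call $S:\cK\to E$ \emph{realisable in $L$ steps} if for each $\eps>0$ there is an $L$-step readout whose $M$-trajectories, for all $x\in\cK$ and all $M\le\infty$, stay in one bounded set and end within $\eps$ of $S(x)$ in the norm $\|\cdot\|$.

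Uniform limits of such maps are realisable in $L$ steps. If $S$ is realisable in $L$ steps on $\cK$ and $S'$ in $L'$ steps on $S(\cK)$, then $S'\circ S$ is realisable in $L+L'$ steps. To see this, choose the readout for $S'$ first. By Lemma~\ref{lem:stable} it tolerates a small error in its initial value, uniformly in $x$ and $M$. Then choose the readout for $S$ with that accuracy and concatenate.

\begin{lemma}[Passing to networks]\label{lem:network}
Let $r$ be an $L$-step readout. Consider any family of its trajectories, with varying $x$ and $M$, that stays in a bounded set. For each $\eps>0$ there is a network readout whose corresponding trajectories stay within $\eps$ of them. If $|r|\le C_0$, the components of the network can be bounded by $C_0+2$.
\end{lemma}

\begin{proof}
Let $R$ bound the family. Choose a compact box $\Omega\subset[0,1]\times\R^{d+d_h}$ containing all $(t,y_t,H(y)_t)$ with $\|y\|\le R+1$. By \eqref{eq:chain}, for any other readout $r'$,
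\[
\sup_{\|y\|\le R+1}\|F_r(s,y)-F_{r'}(s,y)\|\le C\|r(s,\cdot)-r'(s,\cdot)\|_{C^1(\Omega)} .
\]
For $1\le k<L$, replace $r$ on $[k-\delta,k)$ by a convex combination of $r_{k-1}$ and $r_k$, with weights depending on $s$, so that the result $\tilde r$ is smooth. For every $M$, the set of $\sigma$ with $[\sigma]_M\in[k-\delta,k)$ has measure at most $\delta$. This change therefore contributes $O(\delta)$ to $\Delta$ in Lemma~\ref{lem:stable}, uniformly in $M$.

Let $C_0$ bound $|r|$ on $[0,L)\times\Omega$. For small $\delta$ we have $|\tilde r|\le C_0+1$ there. Networks with one hidden $\tanh$ layer approximate any $C^1$ function, together with its first derivatives, uniformly on compact sets \cite[Theorem 4.1]{pinkus}. The normalisation of $h$ is a diffeomorphism onto its image. So there are such networks $\mathcal N$ in the normalised variables that approximate $\operatorname{artanh}(\tilde r/(C_0+2))$ componentwise in $C^1([0,L]\times\Omega)$. Take $r'=(C_0+2)\tanh\mathcal N$ and apply Lemma~\ref{lem:stable}.
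\end{proof}

\subsection{Three elementary operations}

\begin{lemma}[Pointwise maps]\label{lem:pointwise}
Let $Q(t,y)$ be smooth. Suppose that $Q^s(t,\cdot)=(1-s)\,\mathrm{id}+sQ(t,\cdot)$ is a diffeomorphism of $\R^d$ for all $s,t\in[0,1]$. Then $x\mapsto Qx:=Q(\cdot,x)$ and its inverse are each realisable in one step on bounded sets, with zero error.
\end{lemma}

\begin{proof}
The readout $r(s,t,y)=(Q(t,\cdot)-\mathrm{id})\bigl(Q^s(t,\cdot)^{-1}(y)\bigr)$, which ignores $h$, is smooth by the inverse function theorem. Its field equals $Qx-x$ along the segment $s\mapsto(1-s)x+sQx$. That segment is therefore the $M$-trajectory for every $M$. The readout $-r(1-s,t,y)$ traverses it backwards.
\end{proof}

\begin{lemma}[Shears]\label{lem:shear}
Let $u_1,\dots,u_n\in(0,1)$ be distinct. Let $p_i\in\R^d\setminus\{0\}$, and let $g_i:\R^d\to\R$ be smooth with $p_i\cdot\nabla g_i\ge0$. Let $v:[0,1]\times\R^\rho\to\R^d$ be smooth, with $v(t,\cdot)=0$ for $t=0$ and for $t$ in a neighbourhood $O$ of $\{u_1,\dots,u_n\}$. Then
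\[
S(x)_t=x_t+v\Bigl(t,\sum_{i:\,u_i<t}\kappa(u_i)p_i\,g_i(x_{u_i})\Bigr)
\]
is realisable in three steps on every compact $\cK\subset\cX$.
\end{lemma}

\begin{proof}
\emph{Replacing point values by averages.} We may take $O$ to be a finite union of open intervals. Choose disjoint closed intervals $I_i\subset O\cap(0,1)$ around the $u_i$, with union $I$, and smooth probability densities $b_i$ supported in $I_i$. Put
\[
P(t,y)=\sum_ib_i(t)g_i(y)p_i,\qquad m(x)_t=\int_0^t\kappa(u)P(u,x_u)\,du,\qquad F_0(x)=v(\cdot,m(x)).
\]
On each component of $[0,1]\setminus O$, the path $m(x)$ is constant. As the $I_i$ shrink, this constant converges to the sum in the definition of $S$, uniformly on $\cK$ by equicontinuity. Hence $x+F_0(x)\to S(x)$ in $E$, uniformly on $\cK$. It suffices to realise $x\mapsto x+F_0(x)$ for fixed $I_i$.

The path $F_0(x)$ vanishes on $I$ and depends only on $x|_I$. So the $M$-trajectory of $F_0$ from $x$ is $x+sF_0(x)$ for every $M$.

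\emph{Contracting towards $\gamma$.} For $\eta>0$ let
\[
Q(t,y)=\gamma_t+\eta^2y+\eta P(t,y).
\]
For fixed $s$ and $t$, the map $Q^s(t,\cdot)$ has the form $y\mapsto s\gamma_t+a\,(y+c\,g_i(y)p_i)$ with $a>0$ and $c\ge0$. The expression in brackets maps each line parallel to $p_i$ to itself, with derivative $1+c\,p_i\cdot\nabla g_i\ge1$ along the line. It is thus a bijection, and its Jacobian determinant is at least one. So Lemma~\ref{lem:pointwise} applies to $Q$.

\emph{The three steps.} Apply $Q$, then run the readout $\eta^2v(t,\eta^{-1}\Theta(t,x,h))$ for one unit of flow time, and then apply $Q^{-1}$. Define a field on $\cX$ by
\[
F_\eta(y)=v\bigl(\cdot,\eta^{-1}\Theta(\cdot,Qy,H(Qy))\bigr).
\]
Its values lie in $\cX$ and vanish on $I$. Since $P(t,\cdot)=0$ for $t\notin I$, we have $Q(y+w)=Qy+\eta^2w$ for every path $w$ that vanishes on $I$. Thus, if $y^{(s)}$ is the $M$-trajectory of $F_\eta$ from $x$, then $Qy^{(s)}$ is the $M$-trajectory of the middle step from $Qx$. The three steps therefore send $x$ to $y^{(1)}$.

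For $y$ in a bounded subset of $\cX$, the path $z=Qy-\gamma=\eta P(\cdot,y)+\eta^2y$ lies in $\cX$ and has norm $O(\eta)$. By \eqref{eq:probe},
\[
\eta^{-1}\Theta(\cdot,Qy,H(Qy))=m(y)+\eta\int_0^\cdot\kappa(u)y_u\,du+o(1)
\]
in the norm $\|\cdot\|$, uniformly in $y$. Hence $F_\eta\to F_0$ uniformly on bounded subsets of $\cX$ as $\eta\to0$. By Lemma~\ref{lem:stable}, for small $\eta$ the trajectories $y^{(s)}$ exist and are uniformly bounded, and $y^{(1)}\to x+F_0(x)$ uniformly in $x\in\cK$ and $M$.
\end{proof}

\begin{lemma}[Erase and copy]\label{lem:copy}
Let $0<t_1<\dots<t_N<t_{N+1}=1$, with $\kappa(t_j)\ne0$ for $j\le N$. Let $\chi\ge0$ be smooth with $\chi(t_j)=1$ for $j\le N$. Let $\Psi_j$ be smooth $d\times d$ matrix functions with compact support in $(t_j,t_{j+1})$. Then
\[
x\mapsto\chi x+\sum_{j=1}^N\Psi_j\,x_{t_j}
\]
is realisable in $3d+1$ steps on every compact subset of $\cX$.
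\end{lemma}

\begin{proof}
The map $x\mapsto\chi x$ is the limit of $x\mapsto(\chi+\eta)x$ as $\eta\downarrow0$, so it takes one step by Lemma~\ref{lem:pointwise}.

Choose $p_j$ with $a_j=\kappa(t_j)p_j\ne0$. Fix a coordinate $l$ and signs $\sigma_j\in\{\pm1\}$ with $\sigma_jp_j^l\ge0$. For $\lambda>1$, apply Lemma~\ref{lem:shear} with $u_j=t_j$ and
\[
g_j(y)=\sigma_j\lambda^jy^l,\qquad v(t,m)=\sum_j\sigma_j\lambda^{-j}\,\frac{a_j\cdot m}{|a_j|^2}\,\Psi_j(t)\mathbf e_l .
\]
On the support of $\Psi_j$, the second argument of $v$ is $\sum_{i\le j}\sigma_i\lambda^ix^l_{t_i}a_i$. As $\lambda\to\infty$, the shear therefore converges in $E$, uniformly on compact sets, to $x\mapsto x+\sum_jx^l_{t_j}\Psi_j\mathbf e_l$. None of these maps changes the values at the $t_j$. Composing them over $l=1,\dots,d$ proves the claim.
\end{proof}

\subsection{Decomposing the target}

\begin{lemma}[Approximate factorisation]\label{lem:factor}
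Let $Z$ be a compact metric space, let $\pi:Z\to\R^q$ be continuous, and let $f$ be a continuous map from $Z$ to a normed space. Suppose that $\|f(z)-f(z')\|\le e$ whenever $\pi(z)=\pi(z')$. For each $\eps>0$ there are finitely many $z_a\in Z$ and $\lambda_a\in C(\R^q)$ such that $\|f(z)-\sum_a\lambda_a(\pi(z))f(z_a)\|\le e+\eps$ on $Z$.
\end{lemma}

\begin{proof}
By compactness there is $\theta>0$ such that $|\pi(z)-\pi(z')|<\theta$ implies $\|f(z)-f(z')\|\le e+\eps$. Cover $\pi(Z)$ by finitely many open balls of radius $\theta$ with centres $\pi(z_a)$, and take a subordinate partition of unity.
\end{proof}

We use Kolmogorov's theorem \cite{kolmogorov} in the following form, which is trivial for $n=1$. For a compact cube in $\R^n$ there are continuous univariate functions $\phi_{q,l}$ such that every continuous real function on the cube equals $\sum_{q=1}^{2n+1}\Phi_q\bigl(\sum_{l=1}^n\phi_{q,l}(\zeta^l)\bigr)$ for some $\Phi_q\in C(\R)$.

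\begin{lemma}\label{lem:decompose}
Let $\cK,T$ be as in Theorem~\ref{thm:main}, with $T(x)_0=0$. Let $0=t_0<t_1<\dots<t_{N+1}=1$ have gaps at most $1/N$. Put
\[
e_N=\omega_T(2w_\cK(1/N)),\qquad B=\lceil(2dN+1)/\rho\rceil .
\]
For each $\eps>0$ there are smooth compactly supported $G_{b,k}:\R^d\to\R^\rho$, and smooth $\Phi_{b,j}:[0,1]\times\R^\rho\to\R^d$ with $\Phi_{b,j}(0,\cdot)=0$, such that
\begin{equation}\label{eq:decompose}
\Bigl|T(x)_t-\sum_{b=1}^B\Phi_{b,j}\Bigl(t,\sum_{k=1}^jG_{b,k}(x_{t_k})\Bigr)\Bigr|\le e_N+2\eps
\end{equation}
for all $x\in\cK$, $0\le j\le N$ and $t\in[t_j,t_{j+1}]$.
\end{lemma}

\begin{proof}
Let $\pi_jx=(x_{t_1},\dots,x_{t_j})$, with $\pi_0$ constant. If $\pi_jx=\pi_jy$, then $|x-y|\le2w_\cK(1/N)$ on $[0,t_{j+1}]$, and so $|T(x)-T(y)|\le e_N$ there. Apply Lemma~\ref{lem:factor} with $f(x)=T(x)|_{[t_j,t_{j+1}]}$. It approximates $T(x)_t$ on this interval to within $e_N+\eps$ by a finite sum $\sum_a\lambda_{j,a}(\pi_jx)T(y^{j,a})_t$ with $y^{j,a}\in\cK$.

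Apply Kolmogorov's theorem with $n=dN$ on a centred cube containing $\pi_N(\cK)$. Group the inner terms by sampling time. The vector of the $2dN+1$ inner sums is then $\sum_{k\le N}G_k(x_{t_k})$ with continuous $G_k$. By shifting the outer functions we may assume $G_k(0)=0$.

Regard $\lambda_{j,a}$ as a function on the whole cube, represent it, and set the variables with $k>j$ to zero. This writes $\lambda_{j,a}(\pi_jx)$ as a sum of continuous functions of the individual coordinates of $\sum_{k\le j}G_k(x_{t_k})$. Split these coordinates into $B$ groups of size $\rho$, filling the last group with zeros. Multiply by $T(y^{j,a})_t$ and sum over $a$. We obtain \eqref{eq:decompose} with error $e_N+\eps$, continuous $G_{b,k}$, and continuous $\Phi_{b,j}$ vanishing at $t=0$.

Finally, approximate these functions by smooth ones on sufficiently large compact sets, cut off the $G_{b,k}$ outside the cube, and subtract $\Phi_{b,j}(0,\cdot)$ from $\Phi_{b,j}$. For fine enough approximations this adds at most $\eps$ to the error.
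\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By causality, $T(x)_0$ is a constant $c$ on $\cK$. We treat $T-c$, still denoted $T$, and add $c$ in one final step by Lemma~\ref{lem:pointwise}.

Since $\kappa$ has finitely many zeros, we can choose $t_j$ near $j/(N+1)$ so that $\kappa(t_j)\ne0$ for $1\le j\le N$ and all gaps are at most $1/N$. Take $G_{b,k}$ and $\Phi_{b,j}$ from Lemma~\ref{lem:decompose}. Write $J(a)=\bigcup_{j=1}^N[t_j-a,t_j+a]$. Choose $\delta>0$ so that the intervals forming $J(3\delta)$ are disjoint, lie in $(0,1)$ and contain no zero of $\kappa$, and so that
\begin{equation}\label{eq:osc}
|T(x)_t-T(x)_u|\le\eps\qquad(x\in\cK,\ |t-u|\le6\delta).
\end{equation}
The last condition can be met because $T(\cK)$ is compact. Each of the maps in the following three stages is continuous from $\cX$ to $\cX$, so the successive images of $\cK$ are compact.

\paragraph{Storing the input.}
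For each $j$, choose $2\rho$ distinct times $u_{j,i}\in(t_j+\delta/2,t_j+\delta)$ and vectors $p_{j,i}$ such that the $a_{j,i}=\kappa(u_{j,i})p_{j,i}$ form two bases of $\R^\rho$. Lemma~\ref{lem:probe} allows us to choose them one at a time from disjoint subintervals. For fixed $j$, each $a_{j,i}$ lies in the span of the others. A generic linear relation among them therefore satisfies
\begin{equation}\label{eq:relation}
\sum_{i=1}^{2\rho}c_{j,i}a_{j,i}=0,\qquad c_{j,i}\ne0\ \text{ for all }i.
\end{equation}
Choose invertible matrices $R_{j,i}$ with $R_{j,i}\mathbf e_1=p_{j,i}/c_{j,i}$. Apply Lemma~\ref{lem:copy} with $\chi$ supported in $J(\delta/2)$, with $\Psi_j$ supported in $(t_j+\delta/2,t_j+\delta)$, and with $\Psi_j(u_{j,i})=R_{j,i}$. In $3d+1$ steps this sends $x$ to a path $y$ with
\[
y_{u_{j,i}}=R_{j,i}x_{t_j},\qquad y_t=0\ \text{ for }t\notin J(\delta).
\]

\paragraph{Building the output.}
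Write $G_{b,j}=\sum_ia_{j,i}f_{b,j,i}$ with smooth compactly supported scalar functions $f_{b,j,i}$. These need not be monotone, as Lemma~\ref{lem:shear} requires. We correct this with linear terms that cancel by \eqref{eq:relation}. Define $g_{b,j,i}$ by
\[
g_{b,j,i}(R_{j,i}\zeta)=f_{b,j,i}(\zeta)+\Lambda c_{j,i}\zeta^1\qquad(\zeta\in\R^d).
\]
Since $R_{j,i}^{-1}p_{j,i}=c_{j,i}\mathbf e_1$, for large $\Lambda$ we have
\[
p_{j,i}\cdot\nabla g_{b,j,i}(R_{j,i}\zeta)=c_{j,i}\,\partial_1f_{b,j,i}(\zeta)+\Lambda c_{j,i}^2\ge0 .
\]
By \eqref{eq:relation},
\[
\sum_i\kappa(u_{j,i})p_{j,i}\,g_{b,j,i}(y_{u_{j,i}})=G_{b,j}(x_{t_j}).
\]
Let $\theta$ be smooth, equal to $0$ on $J(\delta)$ and to $1$ outside $J(2\delta)$. Put $v_b(t,m)=\theta(t)\Phi_{b,j}(t,m)$ for $t\in[t_j,t_{j+1}]$. This function is smooth, and it vanishes at $t=0$ and on $J(\delta)$.

For $b=1,\dots,B$ in turn, apply Lemma~\ref{lem:shear} with the data $u_{j,i}$, $p_{j,i}$, $g_{b,j,i}$ and $v_b$. These shears leave the path unchanged on $J(\delta)$, so they all read the same stored values. For $t\in[t_j,t_{j+1}]\setminus J(2\delta)$, the reading times before $t$ are exactly the $u_{k,i}$ with $k\le j$. After $3B$ steps we thus have a path $z$ that equals the sum in \eqref{eq:decompose} at these $t$. Hence
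\begin{equation}\label{eq:gaps}
|z_t-T(x)_t|\le e_N+2\eps\qquad(t\notin J(2\delta)).
\end{equation}

\paragraph{Overwriting the storage.}
Choose smooth $\psi_j$ with values in $[0,1]$, equal to $1$ on $[t_j-2\delta,t_j+2\delta]$ and compactly supported in $(t_j-3\delta,t_j+3\delta)$. Lemma~\ref{lem:copy}, applied at the times $t_j-3\delta$, realises
\[
z\mapsto\Bigl(1-\sum_j\psi_j\Bigr)z+\sum_j\psi_j\,z_{t_j-3\delta}
\]
in $3d+1$ steps. The new value at any time $t$ is a convex combination of values $z_u$ with $u\notin J(2\delta)$ and $|t-u|\le6\delta$. By \eqref{eq:osc} and \eqref{eq:gaps}, it lies within $e_N+3\eps$ of $T(x)_t$.

\paragraph{Counting the steps.}
With the final translation we have used $2(3d+1)+3B+1$ steps, which is the right side of \eqref{eq:steps}. Fill any remaining steps with the zero readout. The definition of realisability and Lemma~\ref{lem:network} give a network readout with error at most $e_N+5\eps$ for all $M$. Rescaling the flow time and renaming $\eps$ proves \eqref{eq:main}. The $W_\infty$ bound follows from the coupling $(G(x),T(x))$ with $x\sim\mu$, as in \cite{berndt}. \qed

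\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If $\rho\ge1$, let $N\to\infty$ in Theorem~\ref{thm:main}. Suppose $\rho=0$. Then $H(x)_0$ and $H(x)_1$ are smooth functions of $(x_0,x_1)$, as one sees by evaluating $H$ on straight paths. The pair $(x_0^{(s)},x_1^{(s)})$ thus solves a closed ODE with a smooth right side, so $\varphi_r(x)_1$ depends only on $(x_0,x_1)$.

Let $\mu$ give equal mass to the zero path and to the tent on $[0,1]$ with peak $\mathbf e_1$ at time $1/2$. Let $T(x)_t=x_{\min(t,1/2)}$. The generated terminal value is deterministic, while the target takes the values $0$ and $\mathbf e_1$. So the $W_\infty$ error is at least $1/2$.
\end{proof}

\section{Proof of the bottleneck example and the sharp rate}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{The example lies in the class.} On $\Sigma$ we have $1/2\le n^{-1/(2n)}\le\max_j|\zeta_j|\le1$. Each $x\in\cK_n$ therefore satisfies
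\[
|x_t-x_u|\le\min(6n\ell|t-u|,\,2\ell)\le|t-u|^\alpha .
\]
The map $T_*$ vanishes up to time $2/3$. The quantity raised to the power $\beta$ is $1$-Lipschitz in $x|_{[0,2/3]}$ for the supremum norm. So $T_*$ is continuous and causal on $\cX$, with $\omega_{T_*}(\delta)\le\delta^\beta$. The first coordinate of $T_*(x)_1$ is $0$ for $x=x^{\zeta,-}$, and is at least $g:=(\ell/2)^\beta$ for $x=x^{\zeta,+}$.

\emph{The state has low rank.} For $\zeta\in\R^{dn}$, let $\sigma(\zeta)=(h^1_{1/3},\dots,h^L_{1/3})$ for the input $x^{\zeta,\pm}$. By causality this does not depend on the sign, and by Lemma~\ref{lem:regular} it is smooth in $\zeta$. Fix $\zeta$. Let $Z_k$ be the kernel of the derivative of the first $k$ blocks of $\sigma$, with $Z_0=\R^{dn}$.

The values of $x^{\zeta,\pm}$ at times $0$ and $1/3$ do not depend on $\zeta$, and neither do the initial hidden states. Along a direction in $Z_{k-1}$, the variation of the input to $H^k$ therefore vanishes at times $0$ and $1/3$. So the codimension of $Z_k$ in $Z_{k-1}$ is at most the memory rank of $H^k$. Hence $\operatorname{rank}\D\sigma\le\bar\rho$ everywhere.

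\emph{Two opposite inputs share a state.} The map $\Gamma(\zeta)=\sigma(\zeta)-\sigma(-\zeta)$ is smooth and odd, and its derivative has rank at most $2\bar\rho\le dn-2$. We claim that any such map $\Gamma:\Sigma\to\R^q$ has a zero. For $q\le dn-1$ this is the Borsuk--Ulam theorem, since radial projection is an odd homeomorphism from $\Sigma$ to $S^{dn-1}$.

For $q\ge dn$ we use induction on $q$. If $\Gamma$ has no zero, then $\Gamma/|\Gamma|:\Sigma\to S^{q-1}$ has rank less than $q-1$ everywhere. By Sard's theorem it omits some point $p$, and by oddness it omits $-p$. Composing $\Gamma$ with the orthogonal projection onto $p^\perp$ gives a map of the same kind into $\R^{q-1}$ with no zero. This contradiction proves the claim.

\emph{The generated support is connected.} Take $\zeta\in\Sigma$ with $\sigma(\zeta)=\sigma(-\zeta)$. The paths $x^{\zeta,+}$ and $x^{-\zeta,-}$ agree on $[1/3,1]$ and have the same hidden states at time $1/3$. By uniqueness, applied layer by layer, their hidden states agree on $[1/3,1]$. So their outputs agree at time $1$.

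Let $\phi(x)$ be the first coordinate of $G(x)_1$. The set $\Sigma$ is connected because $dn\ge2$. Hence $\phi(\cK_n)$ is a union of two compact intervals that meet, so it is an interval. This interval is the support of $\phi_\#\mu_n$.

Suppose the $W_\infty$ distance were less than some $g'<g/2$. Then $\phi\le g'$ with probability $1/2$ and $\phi\ge g-g'>g'$ with probability $1/2$, so the support would not be an interval. The distance is therefore at least
\[
\frac g2=\frac12\Bigl(\frac{(6n)^{-\alpha}}4\Bigr)^\beta\ge\frac1{48}\,n^{-\alpha\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For the lower bound, apply Proposition~\ref{prop:lower} with $\bar\rho=\rho L$ and $n=\lceil(2\rho L+2)/d\rceil\le3\rho L/d$. The middle inequality follows by coupling through the common input.

For the upper bound, let $N=\lfloor\rho L/(18d)\rfloor$. Then $N\ge1$ and $N\ge\rho L/(36d)$. The right side of \eqref{eq:steps} is at most
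\[
9dN/\rho+6d+6\le L/2+12d\le L .
\]
Theorem~\ref{thm:main} now gives $\mathcal E^{\rm path}_L\le(2N^{-\alpha})^\beta\le72\,(d/(\rho L))^{\alpha\beta}$.
\end{proof}

\section{Proof of the rate for direct generators}\label{app:direct}

Use the block $(1,t)$ and the blocks $(1,w^{j,i})$ for $0\le j\le N$ and $1\le i\le d$, where $dw^j=-jw^j\,dt+dx$ and $w_0^j=0$. The constant coordinate makes each block a homogeneous Linear NCDE. For $x\in\cX$,
\[
w^j_t=x_t-j\int_0^te^{-j(t-u)}x_u\,du .
\]
Suppose that $H(x)_t=H(y)_{t'}$ with $x,y\in\cK$. Then $t=t'$, and $z=x-y$ satisfies $\int_0^te^{ju}z_u\,du=0$ for $1\le j\le N$. We claim that $|z|\le418\,w_\cK(1/N)$ on $[0,t]$. This is clear for $t=0$.

For $t>0$, substitute $\zeta=(e^u-1)/(e^t-1)$. The inverse $u(\zeta)$ is $2$-Lipschitz on $[0,1]$, and $\zeta\mapsto z_{u(\zeta)}$ is orthogonal to all polynomials of degree below $N$. Let $n$ be the largest odd integer with $4(n-1)<N$, so that $n\ge N/8$. The Jackson-type kernel
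\[
\mathcal J(\zeta)=\bigl(\sin(n\arcsin\zeta)/\zeta\bigr)^4
\]
is a polynomial of degree $4(n-1)$. On $[-1,1]$ it satisfies $0\le\mathcal J\le\min(n,1/|\zeta|)^4$, and $\mathcal J\ge(2n/\pi)^4$ for $|\zeta|\le1/n$. For $\zeta_0\in[0,1]$ it follows that
\[
\int_0^1\mathcal J(\zeta-\zeta_0)\,d\zeta\ge(2/\pi)^4n^3,\qquad\int_0^1|\zeta-\zeta_0|\,\mathcal J(\zeta-\zeta_0)\,d\zeta\le2n^2 .
\]
Normalise $\mathcal J(\cdot-\zeta_0)$ to a probability density $P$ on $[0,1]$. Then $\int|\zeta-\zeta_0|P\le13/n\le104/N$. Orthogonality and the subadditivity of $w_\cK$ give
\begin{align*}
|z_{u(\zeta_0)}|&=\Bigl|\int_0^1P(\zeta)\bigl(z_{u(\zeta_0)}-z_{u(\zeta)}\bigr)\,d\zeta\Bigr|\\
&\le2w_\cK(1/N)\int_0^1P(\zeta)\bigl(1+2N|\zeta-\zeta_0|\bigr)\,d\zeta\ \le\ 418\,w_\cK(1/N).
\end{align*}
This proves the claim. Apply Lemma~\ref{lem:factor} on $Z=[0,1]\times\cK$ with $\pi(t,x)=H(x)_t$, $f(t,x)=T(x)_t$ and $e=\omega_T(418\,w_\cK(1/N))$. It gives a continuous readout with error $e+\eps/2$. Approximating that readout to within $\eps/2$ by a network on the compact set $\pi(Z)$ proves Proposition~\ref{prop:direct}. \qed

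\section{Proof of the characterisation for non-compact priors}\label{app:prior}

\paragraph{Part (a).}
Network readouts are bounded, so each $\varphi_r$ lies in $L^p(\mu;\cY)$. An $L^p$ limit of flows is an almost sure limit along a subsequence, and is therefore causal on a set of full measure.

Conversely, let $T\in L^p(\mu;\cY)$ be causal on a set of full measure. Projecting its values pointwise onto a ball of radius $R$ preserves causality, and the projections converge to $T$ in $L^p$ as $R\to\infty$. So assume $\|T(x)\|_\infty\le R$. Fix $\eps\in(0,1)$. Since $\cX$ and $\cY$ are Polish, Lusin's theorem gives a compact set $\cK$ on which $T$ is continuous and causal, with $(2R+2)\,\mu(\cK^c)^{1/p}\le\eps$. Theorem~\ref{thm:main} gives a flow $\varphi=\varphi_r$ within $\eps$ of $T$ on $\cK$.

To control the tails, follow $\varphi$ by one unit of flow time with the readout $-n\,b(|x|)\,x/|x|$. Here $b$ is smooth with values in $[0,1]$, equal to $0$ on $[0,R+1]$ and to $1$ on $[R+2,\infty)$. This step acts pointwise. It fixes values of size at most $R+1$, and sends a value of size $a$ to one of size at most $\max(R+2,a-n)$. The composite map $S$ thus equals $\varphi$ on $\cK$, and
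\[
\|S-T\|_{L^p(\mu;\cY)}\le\eps+(2R+2)\,\mu(\cK^c)^{1/p}+\bigl\|(\|\varphi(x)\|_\infty-n)_+\bigr\|_{L^p(\mu)}\le3\eps
\]
for large $n$.

Fix such an $n$. The two-step readout defining $S$ is bounded, and its exact trajectories from any ball of $\cX$ stay in a bounded set. Apply Lemma~\ref{lem:network} on the ball of radius $k$ with tolerance $1/k$, and rescale the flow time. We obtain uniformly bounded network readouts $r_k$ with $\varphi_{r_k}(x)\to S(x)$ for every $x\in\cX$. Since $\|\varphi_{r_k}(x)\|_\infty\le\|x\|_\infty+C$, dominated convergence gives $\varphi_{r_k}\to S$ in $L^p$. This proves (a).

\paragraph{Part (b).}
Assume the condition on atoms, and let $\nu\in\mathcal P_p^0$. An atomless law on a Polish space can be pushed forward to any law on a Polish space by a Borel map. So for each $\tau\in(0,1]$ there is a Borel map $\Gamma$ with $\Gamma(x|_{[0,\tau]})\sim\nu$. Define
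\[
T(x)_t=\Gamma(x|_{[0,\tau]})_{(t-\tau)_+}.
\]
For $t\le\tau$ this is almost surely the initial value of $\nu$, so $T$ is causal on a set of full measure. By (a), $T_\#\mu$ is a $W_p$ limit of generated laws. It is the law of $Y\sim\nu$ delayed by $\tau$. By uniform continuity of the paths and dominated convergence, it tends to $\nu$ in $W_p$ as $\tau\to0$.

Conversely, suppose that the law of $x|_{[0,\tau]}$ has an atom of mass $a>0$. By causality, $\varphi_r(x)_\tau$ equals some constant $c$ with probability at least $a$. Let $\nu$ be the law of $t\mapsto(t/\tau)U\mathbf e_1$, with $U$ uniform on $[0,1]$. The event $|U\mathbf e_1-c|\le a/4$ has probability at most $a/2$. Under every coupling, the two paths therefore differ by more than $a/4$ at time $\tau$ with probability at least $a/2$. Hence
\[
W_p\bigl((\varphi_r)_\#\mu,\nu\bigr)\ge\frac a4\Bigl(\frac a2\Bigr)^{1/p}
\]
for every $r$. This completes the proof of Theorem~\ref{thm:prior}. \qed

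\end{document}
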